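# Quasi-polynomial worst-case complexity of the variable target value method with pure subgradient directions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many iterations the variable target value method (VTVM) of Sherali, Choi and Tuncbilek needs to reach its tolerance ε. The algorithmic parameters are fixed, and the Lipschitz constant and the initial distance to an optimum are at most one. With pure subgradient directions, the worst case over unconstrained problems in any dimension n ≥ 3 is exp(χ ln²(1/ε) + O(ln(1/ε))). The constant χ is explicit, and is about 67.8 for the recommended parameters. When constraints are allowed and the dimension is unrestricted, χ is replaced by 2χ. For unconstrained problems in the plane, the method without restarts is polynomial. On box-constrained problems, we also prove a quasi-polynomial lower bound for every deterministic deflection strategy whose directions are at most a constant times as long as the current subgradient. This includes the average direction strategy and the modified gradient technique.

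*Keywords:* Nondifferentiable optimization; Subgradient algorithm; Variable target value method; Worst-case complexity; Lower bounds

## 1. Introduction

We are concerned with the problem

$$\text{Minimize } \{f(x): x\in X\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $X$ is closed and convex, and the optimal value $f^*$ is attained at some $x^*$. We call the problem, together with a starting point $x_1\in X$, *normalized* if $\|x_1-x^*\|\le1$ and all subgradients at points of $X$ have norm at most one.

A target value method obtains a subgradient $g_k$ at $x_k$, forms a direction $d_k=-g_k+\psi_kd_{k-1}$ with $\psi_k\ge0$ and $d_0=0$, and sets

$$x_{k+1}=P_X[x_k+\lambda_kd_k],\qquad \lambda_k=\beta_k\frac{f(x_k)-w}{\|d_k\|^2}.\tag{2}$$

Here $P_X$ is the projection onto $X$ and $w$ is the current target. The *pure* strategy has $\psi_k\equiv0$. The average direction strategy (ADS) [12] has $\psi_k=\|g_k\|/\|d_{k-1}\|$. The modified gradient technique (MGT) [1] has $\psi_k=\theta\max\{0,g_k^Td_{k-1}\}/\|d_{k-1}\|^2$ with $0\le\theta\le2$. All three satisfy, with $A=2$, the condition

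$$\|d_k\|\le A\|g_k\|\quad\text{for all }k.\tag{3}$$

With Polyak's choice $w=f^*$ [10], the pure strategy solves a normalized problem to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. This order is optimal when the dimension is unrestricted [8]. Several methods retain efficiency estimates when $f^*$ is unknown. Kiwiel [4] obtains them for compact $X$, and Kiwiel et al. [5] remove compactness by using ballstep level controls. Hazan and Kakade [3] lose only a logarithmic factor when a lower bound on $f^*$ is given. Goffin and Kiwiel [2] prove convergence for a level control based on path lengths.

Algorithm VTVM of Sherali et al. [11] needs no bound on $f^*$ and monitors no distances. It revises its target using objective values and iteration counters alone. The main theorem of [11] states that the incumbent values converge to within a prescribed tolerance $\varepsilon$ of $f^*$, and Lim and Sherali [6] give convergence analyses for further variants. We know of no earlier iteration bound for VTVM, and of no lower bound beyond the general $\Omega(\varepsilon^{-2})$.

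Our purpose is to find the best iteration bound that can be added to that theorem. Let $N$ be the index of the first $\varepsilon$-optimal iterate, and put

$$L=\ln\frac1\varepsilon,\qquad q=\frac{1+\sigma}{2},\qquad \chi=\frac{\bar\tau}{2\ln(1/q)},$$

where $\sigma$ and $\bar\tau$ are the acceptance parameter and the inner loop limit of VTVM. For fixed parameters and normalized problems, we prove the following as $\varepsilon\to0$.

| Directions | Feasible set | Worst-case value of $\ln N$ |
|---|---|---|
| Pure, no restarts | $\mathbb R^2$ | $O(L)$ |
| Pure | $\mathbb R^n$, any $n\ge3$ | $\chi L^2+O(L)$ |
| Pure | Closed convex, $n$ unrestricted | $2\chi L^2+O(L)$ |
| Any deterministic rule satisfying (3) | A box, $n=O(L)$ | At least $\chi L^2-O(L)$ |

Thus no choice of fixed parameters makes VTVM polynomial in $1/\varepsilon$ with any of the three strategies tested in [11]. For the recommended values $\bar\tau=75$ and $\sigma=0.15$, we have $\chi\approx67.8$. The hard instances are polyhedral, have $O(L)$ pieces, and depend on $\varepsilon$.

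The closest earlier negative results known to us are those of Orabona and D'Orazio [9]. They show that a fixed target below $f^*$ can make the minimizer repel the iterates, and can produce cycles. The same repulsion drives our examples, although in VTVM it acts during only $O(L)$ iterations. The question is how strongly convexity allows these iterations to compound. If the error is of order $\varepsilon$ and the target lies $G\gg\varepsilon$ below the incumbent, the distance from $x^*$ can grow by a factor of order $\sqrt{G/\varepsilon}$ per iteration without constraints, and of order $G/\varepsilon$ with constraints. Each of these steps can improve the incumbent, so restarting at the incumbent does not undo them.

Section 2 states the algorithm. Sections 3 and 4 prove the lower and upper bounds, and Section 5 treats the plane. No result of [11] is used in the proofs.

## 2. The algorithm VTVM

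We take the setting of the convergence analysis in [11], with no iteration limit and a zero tolerance on norms. No lower bound on $f^*$ is supplied.

**Notation:**

- Parameters: $\sigma\in(0,\frac12]$; $\eta,\beta_{\min}\in(0,1]$; $\kappa>0$; and integers $\bar\tau,\bar\gamma\ge1$ and $k_0\ge0$.
- For iteration $k$: $f_k=f(x_k)$, $z_k$ is the best value found so far, and $c_k=\beta_k(f_k-w)$ is the numerator in (2).
- For outer loop $\ell$: $w_\ell$ is the target, $\varepsilon_\ell$ is the acceptance tolerance, and $\zeta_\ell$ is the incumbent value when the loop begins. The *gap* is $G_\ell=\zeta_\ell-w_\ell$, and the improvement is $\Delta_\ell=\zeta_\ell-\zeta_{\ell+1}$.

**Algorithm (VTVM)**

*Initialization.* Set $G_1=\kappa\|g_1\|^2$, $w_1=f_1-G_1$ and $\varepsilon_1=\sigma G_1$.

*Step 1 (Inner iteration).* Stop if $g_k=0$. Otherwise choose $\beta_k\in[\beta_{\min},1]$ and $\psi_k\ge0$, replace $d_k$ by $-g_k$ if it vanishes, and perform (2) with $w=w_\ell$.

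*Step 2 (Tests).* If $f_{k+1}<z_k$ and $f_{k+1}\le w_\ell+\varepsilon_\ell$, the loop ends in a *success*. Otherwise, it ends in a *failure* if it has lasted $\bar\tau$ iterations or has had $\bar\gamma$ consecutive nonimproving iterations. If it does not end, repeat Step 1.

*Step 3 (New target).* Set

$$G_{\ell+1}=\begin{cases}\varepsilon_\ell+\eta\Delta_\ell&\text{after a success},\\ (G_\ell-\Delta_\ell+\varepsilon_\ell)/2&\text{after a failure},\end{cases}\tag{4}$$

and put $w_{\ell+1}=\zeta_{\ell+1}-G_{\ell+1}$ and $\varepsilon_{\ell+1}=\max\{\sigma G_{\ell+1},\varepsilon\}$. If the limit $\bar\gamma$ caused a failure and $k\le k_0$, the method may *restart*. It then replaces $x_{k+1}$ by the incumbent solution and takes $\psi_{k+1}=0$. Return to Step 1.

**Remark 1.** Eq. (4) expresses updates (5) and (6) of [11] in terms of gaps. We omit the optional modification of the success update in Remark 1 of that paper. The value used there for $\kappa$ is $1/2$. Allowing any $\kappa$ makes normalization harmless: rescaling a problem with subgradient bound $M$ and distance bound $R$ changes $\kappa$ to $\kappa M/R$ and $\varepsilon$ to $\varepsilon/(MR)$.

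**Remark 2 (Conventions).** We write $N=\min\{k:z_k\le f^*+\varepsilon\}$. Throughout, $\varepsilon$ is sufficiently small. The letter $C$ and the $O$-notation denote constants that depend only on the parameters and on $A$.

For the lower bounds, $\beta_k$, $\psi_k$ and the restarts may be chosen by any deterministic rules based on $\varepsilon$ and on the points, values and subgradients seen so far. We assume that $\beta_k$ does not depend on $g_k$, as is the case for the rule in [11]. The upper bounds hold for arbitrary admissible choices of $\beta_k$ and of the subgradients.

## 3. Lower bound analysis

We use a resisting oracle in the manner of [8]. The oracle's answers are chosen as the algorithm runs, and a convex function consistent with them is exhibited afterwards.

Let $\mu=q^{1/\bar\tau}$ and $\delta_k=\varepsilon/\mu^k$. Fix a large constant $C_0\ge3/(\sigma\kappa)$; the constants $C$ in this section do not depend on it. Let $m$ be the largest integer with $\delta_m\le1/C_0$. Then $m=L/\ln(1/\mu)+O(1)$, and so

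$$\sum_{k=2}^{m-1}\ln\frac1{\delta_k}=\frac{L^2}{2\ln(1/\mu)}+O(L)=\chi L^2+O(L).\tag{5}$$

The first $m$ objective values will be

$$\varphi_k=(3-k/m)\varepsilon,\qquad k=1,\dots,m.$$

They decrease strictly to $\varphi_m=2\varepsilon$.

**Lemma 1.** *Suppose that $\|g_1\|=1$.*

*(a) If $k\le m$ and $f_i=\varphi_i$ for all $i\le k$, then no restart precedes iteration $k$, and $b\mu^k\le c_k\le B\mu^k$, where $b=\beta_{\min}\kappa/2$ and $B=\kappa/q$.*

*(b) If $f^*=0$ and $f_1\le3\varepsilon$, then $w_\ell\ge-\kappa$ for all $\ell$.*

**Proof.** (a) All iterations before $k$ are improving. Hence the limit $\bar\gamma$ is not reached, and there is no restart. The total improvement is less than $\varepsilon$.

Let loop $j$ begin no later than iteration $k$. Assume inductively that each loop $i<j$ was a failure of length $\bar\tau$ with $\varepsilon_i=\sigma G_i$. By (4), $G_{i+1}=qG_i-\Delta_i/2$ for $i<j$. Every incumbent value $z\ge z_k$ occurring in loop $j$ therefore satisfies

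$$q^{j-1}\kappa-\varepsilon\le z-w_j\le q^{j-1}\kappa .$$

Also, $q^{j-1}\kappa\ge\kappa\mu^m\ge3\varepsilon/\sigma\ge6\varepsilon$, so $z-w_j\ge\frac56q^{j-1}\kappa$. Taking $z=\zeta_j$ gives $\sigma G_j>\varepsilon$. Thus $\varepsilon_j=\sigma G_j\le\frac12q^{j-1}\kappa<z-w_j$, and the success test is not passed. This continues the induction.

If iteration $k$ lies in loop $\ell$, then $(\ell-1)\bar\tau<k\le\ell\bar\tau$. Hence $\mu^k\le q^{\ell-1}\le\mu^k/q$, and the bounds on $c_k$ follow.

(b) If $G_\ell\le\kappa$, then $\varepsilon_\ell\le\kappa/2$ and $\Delta_\ell\le3\varepsilon\le\kappa/2$, so (4) gives $G_{\ell+1}\le\kappa$. Since $G_1=\kappa$ and $\zeta_\ell\ge0$, the claim follows. □

**Lemma 2.** *For the pure strategy, there exist $p_k,a_k\in\mathbb R^2$, $k=1,\dots,m$, with the following properties, where $r_k=\|p_k\|$.*

*(a) $a_k^Tp_k=\varphi_k$. Also, $a_i^Tp_k\le0$ for $i<k$, and $a_i^Tp_k<\varphi_k$ for $i>k$.*

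*(b) $\|p_1\|\le1$, $\|a_1\|=1$, $\|a_k\|\le\frac12$ for $k\ge2$, and $a_m=2\varepsilon p_m/r_m^2$.*

*(c) Suppose VTVM on $\mathbb R^3$ starts at $(p_1,0)$ and receives the values $\varphi_1,\dots,\varphi_m$ and the subgradients $(a_1,0),\dots,(a_{m-1},0)$. Then $x_k=(p_k,0)$ for $k\le m$.*

*(d) $\ln r_m^2\ge\chi L^2-O(L)$.*

**Proof.** Take $a_1=(-1,0)$ and $p_1=(-\varphi_1,0)$. Then $p_2=(c_1-\varphi_1,0)$ and $r_2\ge b\mu/2$. Let $W_1$ be the nonnegative quadrant, and put $\alpha_1=0$.

The later points will alternate between the two edges of a slowly narrowing wedge. Suppose that $2\le k<m$, and that we have a wedge $W_{k-1}\subseteq W_1$ with apex $0$ and opening $\pi/2-\alpha_{k-1}>0$. Suppose also that $p_k\neq0$ lies on one of its edges, and that $a_i^Tp\le0$ for all $p\in W_{k-1}$ and $i<k$.

Announce $f_k=\varphi_k$. This determines $c_k$. For large $C_0$, Lemma 1 shows that $\omega_k=c_k/\varphi_k-1$ lies between $1/(C\delta_k)$ and $C/\delta_k$. By continuity, there is a $\theta_k\in(0,\pi/2-\alpha_{k-1})$ such that

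$$\tan\theta_k\tan\alpha_k=1/\omega_k,\qquad\text{where }\alpha_k=\alpha_{k-1}+\theta_k.\tag{6}$$

Obtain $W_k$ by rotating the edge through $p_k$ inwards by $\theta_k$. Let $t_k$ be the unit vector along the new edge and $\nu_k$ its outward unit normal. Then $p_k=r_k(t_k\cos\theta_k+\nu_k\sin\theta_k)$. Define

$$a_k=\frac{\varphi_k}{r_k\sin\theta_k}\,\nu_k .$$

Thus $a_k^Tp_k=\varphi_k$, and $a_k^Tp\le0$ on $W_k$. By (2) and (6), the next point is

$$p_{k+1}=r_k(t_k\cos\theta_k-\omega_k\nu_k\sin\theta_k)=\frac{r_k\cos\theta_k}{\sin\alpha_k}\,(t_k\sin\alpha_k-\nu_k\cos\alpha_k).$$

It lies on the other edge of $W_k$, so the construction continues. Since $\theta_k\le\alpha_k$,

$$r_{k+1}\ge r_k/\tan\alpha_k.\tag{7}$$

Finally, define $a_m$ as in (b). We now have (c), and we have (a) for $i\le k$.

By (6), $\alpha_k^2-\alpha_{k-1}^2\le2\theta_k\alpha_k\le2/\omega_k\le C\delta_k$. As the $\delta_k$ grow geometrically, $\alpha_k^2\le C\delta_k$. Hence, for large $C_0$,

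$$\tan^2\alpha_k\le C\delta_k\le\tfrac14,\qquad \omega_k\tan^3\alpha_k\le1.\tag{8}$$

Part (d) follows from (5), (7) and (8). For $2\le k<m$ and large $C_0$, we also get

$$\|a_k\|=\frac{c_k}{\|p_{k+1}-p_k\|}\le\frac{2B}{r_{k+1}}\le\frac{2B\tan\alpha_k}{r_2}\le\frac12 .$$

Since $\|a_m\|=2\varepsilon/r_m\le\frac12$, this proves (b).

It remains to prove (a) for $i>k$. For $k=1$ it follows from $\|a_i\|\le\frac12$, and for $i=m$ from $r_k<r_m$. Let $2\le k<i<m$. Each edge of $W_i$ has turned by at most $\alpha_i$ from its position in $W_1$, so $\nu_i^Tp\le\|p\|\sin\alpha_i$ for all $p\in W_1$. By (6)–(8),

$$a_i^Tp_k\le\varphi_i\,\frac{r_k}{r_i}\,\frac{\sin\alpha_i}{\sin\theta_i}\le\varphi_i\tan\alpha_{i-1}\,\frac{\tan\alpha_i}{\tan\theta_i}\le\varphi_i\,\omega_i\tan^3\alpha_i<\varphi_k.\qquad\square$$

The next construction uses the projection to obtain twice the rate of growth on a logarithmic scale. It also tolerates deflection. We write $p^{(i)}$ for the $i$th coordinate of $p$, and $e_i$ for the $i$th unit vector.

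**Lemma 3.** *For any strategy satisfying (3), there exist a box $Y=\prod_{i=1}^m[0,r_i]$, points $p_k\in Y$ with $p_k^{(k)}=r_k$, and vectors $a_k\in\mathbb R^m$, $k=1,\dots,m$, with the following properties.*

*(a) $a_k^Tp_k=\varphi_k$, and $a_i^Tp_k<\varphi_k$ for $i>k$. If $p\in Y$ and $p^{(k)}\ge r_k/2$, then $a_i^Tp\le0$ for $i<k$.*

*(b) $\|p_1\|\le1$, $\|a_1\|=1$, $\|a_k\|\le\frac12$ for $k\ge2$, and $a_m=2\varepsilon e_m/r_m$.*

*(c) Statement (c) of Lemma 2 holds for VTVM on $X=Y\times[0,1]$.*

*(d) $\ln r_m\ge\chi L^2-O(L)$.*

**Proof.** Let $h_k=e_k-\sum_{i>k}2^{k-i}e_i$, so that $1\le\|h_k\|^2\le4/3$. We shall maintain

$$p_k^{(i)}=2^{k-i}r_k\quad\text{for all } i\ge k.\tag{9}$$

This gives $2r_k/3\le h_k^Tp_k\le r_k$. Define

$$a_k=\pi_kh_k,\qquad \pi_k=\frac{\varphi_k}{h_k^Tp_k}\in\Big[\frac{\varphi_k}{r_k},\frac{3\varphi_k}{2r_k}\Big].$$

Choose $r_1$ so that $\|a_1\|=1$. Then $\varphi_1\le r_1\le\sqrt3\varphi_1$ and $\|p_1\|\le2\varphi_1\le1$.

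Let $k<m$, and omit the last coordinate of $\mathbb R^{m+1}$, which is zero in all iterates and directions so far. The direction $d_k$ is $-a_k$ plus a nonnegative combination of $-a_1,\dots,-a_{k-1}$. In each of these vectors, the coordinates $i>k$ are positive and proportional to $2^{-i}$. Hence the coordinates $i>k$ of $p_k+\lambda_kd_k$ have the form $2^{k+1-i}r_{k+1}$, and this defines $r_{k+1}$. By (3) and Lemma 1, for large $C_0$,

$$r_{k+1}\ge\frac{\lambda_k\pi_k}{2}\ge\frac{3c_k}{8A^2\pi_k}\ge\frac{c_kr_k}{4A^2\varphi_k}\ge\frac{r_k}{C\delta_k}\ge4r_k.\tag{10}$$

Let $p_{k+1}$ result from clipping each coordinate $i\le k$ of $p_k+\lambda_kd_k$ to $[0,r_i]$. Since the whole sequence $\{r_i\}$ increases, this point is the projection onto the final box $Y$, and it satisfies (9). This proves (c). Part (d) follows from (5) and (10). For $k\ge2$ we have $\|a_k\|\le\sqrt3\varphi_k/r_k\le\sqrt3/4$, which gives (b).

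For $i>k$, we have $a_i^Tp_k\le\pi_ip_k^{(i)}\le3\varphi_ir_k/(2r_i)<\varphi_k$. For $i<k$ and $p$ as in (a),

$$h_i^Tp\le r_i-2^{i-k-1}r_k\le r_i(1-2^{k-i-1})\le0.\qquad\square$$

**Theorem 1.** *There exist normalized polyhedral problems with $O(L)$ affine pieces on which Algorithm VTVM behaves as follows, for any oracle that returns the gradient of an active piece.*

*(a) For the pure strategy, with $X=\mathbb R^n$ and any $n\ge3$: $\ \ln N\ge\chi L^2-O(L)$.*

*(b) For the pure strategy, with $X$ a box of dimension $O(L)$: $\ \ln N\ge2\chi L^2-O(L)$.*

*(c) For any given deterministic strategy satisfying (3), with $X$ a box of dimension $O(L)$: $\ \ln N\ge\chi L^2-O(L)$.*

**Proof.** (a) Extra variables can be ignored, so let $n=3$. Using Lemma 2, define

$$f(p,y)=\max\{0,\ a_1^Tp,\ \dots,\ a_{m-1}^Tp,\ a_m^Tp+|y|/2\}.$$

With $x_1=(p_1,0)$, this problem is normalized, and $f^*=0$ is attained at the origin. By Lemma 2(a), $f(p_k,0)=\varphi_k$, and for $k<m$ only the piece $a_k^Tp$ is active there. The algorithm therefore reaches $x_m=(p_m,0)$, which becomes the incumbent.

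Put $T=\kappa+1$. Consider an iterate $x_k=(tp_m,y)$ with $\frac12<t\le1$ and $|y|\le2T$. There $f_k=2\varepsilon t+|y|/2>\varepsilon$ and $g_k=(a_m,\pm\frac12)$, where the sign is that of $y$ if $y\ne0$. By Lemma 1(b),

$$\lambda_k\le4c_k\le4T+2|y|\le8T.$$

The last coordinate moves towards zero, and possibly past it, by $\lambda_k/2\le2T+|y|$. So it stays in $[-2T,2T]$. The first two coordinates remain a multiple of $p_m$, and $t$ decreases by at most $16T\varepsilon/r_m^2$. A restart can only return to an earlier iterate of this form. Hence $N\ge r_m^2/(32T\varepsilon)$, and Lemma 2(d) applies.

(b), (c) Using Lemma 3, define

$$f(p,y)=\max\{0,\ a_1^Tp,\ \dots,\ a_{m-1}^Tp,\ a_m^Tp+y/2\},\qquad X=Y\times[0,1].$$

As before, the problem is normalized, $f^*=0$, and $(p_m,0)$ becomes the incumbent. Every direction has a nonpositive last coordinate, so $y$ remains zero.

As long as $p^{(m)}>r_m/2$, we have $\varepsilon<f_k\le2\varepsilon$, $c_k\le T$ and $g_k=(a_m,\frac12)$. The last coordinate of $d_k$ is then at most $-\frac12$, so the step has length at most $c_k/\|d_k\|\le2T$. Thus $N\ge r_m/(4T)$, which proves (c). For the pure strategy, $p^{(m)}$ decreases by at most $8T\varepsilon/r_m$ per iteration. Thus $N\ge r_m^2/(16T\varepsilon)$, which proves (b). □

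## 4. Upper bound analysis

From now on the problem is normalized and translated so that $x^*=0$ and $f^*=0$. We consider only iterations $k<N$, where $N=\infty$ is not yet excluded. For these iterations,

$$\varepsilon<z_k\le1,\qquad z_k\le f_k\le g_k^Tx_k\le\|g_k\|\,\|x_k\|.\tag{11}$$

If iteration $k$ belongs to loop $\ell$, let $u_k=-w_\ell$ be the depth of its target below the optimal value. Call the iteration *deep* if $u_k>z_k/2$. Put

$$K_k=\max\{1,u_k/z_k\},\qquad U=\max\{\kappa,4\}.$$

**Lemma 4.** *Whatever the directions and step-lengths, the following hold.*

*(a) $u_k\le U$ and $z_k+u_k\ge\varepsilon^2/C$. For $k>2\bar\tau$, we have $z_k+u_k\ge\varepsilon/2$.*

*(b) $K_{k+1}\ge\sigma K_k/4$ whenever $k+1<N$.*

*(c) The number of deep iterations is $O(L)$.*

*(d) $\sum_{k<N}\ln K_k\le\chi L^2+O(L)$.*

**Proof.** Until loop $\ell$ succeeds, the incumbent value exceeds $w_\ell$ by at least $\min\{G_\ell,\varepsilon_\ell\}$. Indeed, either there has been no improvement, or the last improvement failed the success test. By induction and (4), all gaps are positive and

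$$G_{\ell+1}\ge\varepsilon_\ell/2\ge\sigma G_\ell/2.\tag{12}$$

By (11), $G_1\ge\kappa\varepsilon^2$. Since $\varepsilon_\ell\ge\varepsilon$ for $\ell\ge2$, we obtain the lower bounds in (a).

Within a loop, $K_k$ does not decrease. If loop $\ell$ ends at iteration $k$, then $G_\ell\ge u_k$, and (12) gives

$$2K_{k+1}\ge1+\frac{u_{k+1}}{z_{k+1}}=\frac{G_{\ell+1}}{z_{k+1}}\ge\frac{\sigma u_k}{2z_k}.$$

Together with $K_{k+1}\ge1$, this proves (b).

Now consider a loop whose successor begins before iteration $N$. This excludes at most one loop. Write $G,\zeta$ for its data and $G',\zeta'$ for those of its successor, so that $\zeta'>\varepsilon$. After a success, either $\varepsilon_\ell=\varepsilon<\zeta'$, or $\varepsilon_\ell=\sigma G\le(1-\sigma)G\le\Delta_\ell$. Hence (4) gives

$$G'\le\begin{cases}2\zeta-\zeta'&\text{after a success},\\ \max\{qG,\ (G+\zeta')/2\}&\text{after a failure}.\end{cases}\tag{13}$$

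To prove (c), let $V=\zeta\max\{G,\zeta\}$. By (13), $V'\le V$. If the loop contains a deep iteration, then $G>\zeta+\zeta'/2$, and there are two cases.

*Case (i): success.* Since $t(2-t)\le\frac56(1+t/2)$ for all real $t$,
$$V'\le\zeta'(2\zeta-\zeta')\le\tfrac56\zeta(\zeta+\zeta'/2)\le\tfrac56V.$$

*Case (ii): failure.* Here $\zeta'\le\frac23G$ and $q\le\frac34$. Thus $G'\le\frac56G$, and again $V'\le\frac56V$.

Since $\varepsilon^2<V\le U$, only $O(L)$ loops contain deep iterations. Each has at most $\bar\tau$ iterations, and (c) follows.

Next, let $H=\max\{G,4\zeta\}$. By (13), $H'\le H$. Hence $u_k\le G\le H\le U$, which completes (a). Call a loop *large* if it contains an iteration with $K_k>8/\sigma$. For such a loop, $\zeta'<\sigma G/8$. It follows that $4\zeta'\le qH$, and (13) gives $G'\le qH$ in both cases. So $H'\le qH$.

Numbering the large loops by $j=0,1,\dots$, we conclude that $K_k\le q^jU/\varepsilon$ throughout the $j$th one. Their contribution to the sum in (d) is at most

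$$\bar\tau\sum_{j\ge0}\max\{0,\ln(q^jU/\varepsilon)\}\le\chi L^2+O(L).$$

The other deep iterations contribute $O(L)$ by (c), and all remaining iterations have $K_k=1$. □

We now restrict attention to the pure strategy. Nonexpansiveness of $P_X$ and the subgradient inequality give the standard estimate

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+\lambda_k\big(c_k-2f_k+2f(y)\big)\quad\text{for all }y\in X.\tag{14}$$

Let $I_k$ be the set of iterations whose steps lead from $x_1$ to $x_k$. Thus $I_1=\emptyset$ and $I_{k+1}=I_k\cup\{k\}$, except that $I_{k+1}=I_j$ after a restart at the incumbent $x_j$. Define

$$S_k=1+\frac U\varepsilon+\sum_{i\in I_k,\ i\text{ deep}}\lambda_iu_i .$$

We have $c_i-2f_i\le u_i-f_i$, and this is at most $-f_i/2$ unless $i$ is deep. Summing (14) over $I_k$ therefore gives

$$\|x_k-y\|^2+\frac12\sum_{i\in I_k}\lambda_if_i\le\|x_1-y\|^2+S_k-S_1+2f(y)\sum_{i\in I_k}\lambda_i.\tag{15}$$

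Taking $y=0$, we obtain

$$\|x_k\|^2\le S_k,\qquad \sum_{i\in I_k}\lambda_i\le 2S_k/z_k.\tag{16}$$

**Lemma 5.** *For all $k<N$, we have $\ln S_k\le2\chi L^2+O(L)$. If $X=\mathbb R^n$, then $\ln S_k\le\chi L^2+O(L)$.*

**Proof.** Consider a deep iteration $k$, with $k+1<N$, that is not followed by a restart. Put $E_k=\max\{1,u_k/f_k\}\le K_k$. By (11) and (16), $\lambda_k\le(f_k+u_k)S_k/f_k^2$, so

$$S_{k+1}=S_k+\lambda_ku_k\le3E_k^2S_k.\tag{17}$$

Every other iteration leaves $S$ unchanged or resets it to an earlier value. The first assertion now follows from Lemma 4(c) and (d).

Let $X=\mathbb R^n$. We show that growth much beyond the factor $E_k$ forces a large value of $f_{k+1}$, which in turn limits the next step. Put $v=-\lambda_kg_k$, and apply (15) with $y=x_{k+1}=x_k+v$. By (16),

$$\|v\|^2\le\|x_k-x_1+v\|^2+S_k+4S_kf_{k+1}/z_k .$$

Expand the square, and use $\|x_k-x_1\|^2\le4S_k$, $\|x_1\|\le1$ and (11). This yields

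$$2\lambda_kf_k\le-2v^Tx_k\le5S_k+2\|v\|+4S_kf_{k+1}/z_k .$$

Moreover, $2\|v\|=2\sqrt{\lambda_kc_k}\le\lambda_kf_k+c_k/f_k\le\lambda_kf_k+S_k$. Since $z_{k+1}=\min\{z_k,f_{k+1}\}$, we obtain $\lambda_kf_k\le10S_kf_{k+1}/z_{k+1}$. Consequently,

$$S_{k+1}\le11E_k\frac{f_{k+1}}{z_{k+1}}S_k.\tag{18}$$

On the other hand, (17) and Lemma 4(b) give $S_{k+1}\le(12/\sigma)E_kK_{k+1}S_k$. Define $F_k=\min\{f_k/z_k,K_k\}\ge1$ for every $k<N$. Then the last two bounds give $S_{k+1}\le(12/\sigma)E_kF_{k+1}S_k$. Also $E_kF_k\le K_k$, as one sees by considering $E_k=1$ and $E_k=u_k/f_k$ separately. Therefore

$$\frac{S_{k+1}}{F_{k+1}}\le\frac{12K_k}{\sigma}\cdot\frac{S_k}{F_k}.\tag{19}$$

An iteration that is not deep has $F_k=1$, so its step does not increase $S/F$. A restart resets $S/F$ to an earlier value, because $F=1$ at an incumbent. Hence

$$S_k\le F_kS_1\prod_{i<k,\ i\text{ deep}}\frac{12K_i}{\sigma}.$$

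Since $F_k\le U/\varepsilon$, Lemma 4(c) and (d) complete the proof. □

**Theorem 2.** *For Algorithm VTVM with the pure strategy, the supremum of $\ln N$ over all normalized problems is $2\chi L^2+O(L)$. Over normalized problems with $X=\mathbb R^n$, for any $n\ge3$, it is $\chi L^2+O(L)$.*

**Proof.** The lower bounds are in Theorem 1. By Lemma 4(a), $\lambda_i\ge c_i\ge\varepsilon^2/C$. The set $I_k$ contains every $i$ with $k_0<i<k$. Hence (16) gives

$$k\le k_0+1+CS_k/\varepsilon^3\quad\text{for all }k<N,\tag{20}$$

and Lemma 5 gives the upper bounds. □

**Remark 3 (A safeguard).** Clipping a Polyak step is a familiar device; see, for example, [7]. Lemma 4 shows that it removes the entire loss. Run the pure strategy without restarts, using

$$\lambda_k=\min\Big\{\frac{c_k}{\|g_k\|^2},\ \frac1{\sqrt L\,\|g_k\|}\Big\}.$$

Inequality (14) remains valid. Each of the $O(L)$ deep iterations increases $\|x_k\|^2$ by at most $\lambda_k^2\|g_k\|^2\le1/L$. Every other iteration decreases it by at least $\lambda_kf_k/2$, which is at least $\varepsilon^2/C$ once $k>2\bar\tau$. Hence $N=O(\varepsilon^{-2})$, the optimal order.

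## 5. Analysis in the plane

The iterates of Lemma 2 escape within a plane, but Theorem 1(a) uses a third variable to slow their return. We now show that this variable is necessary. Let $X=\mathbb R^2$, and use the pure strategy without restarts. A quantity is called *polynomial* if it is at most $\varepsilon^{-C}$.

We may assume $N>1$. Put $r=\max_{k<N}\|x_k\|$, $\nu_k=g_k/\|g_k\|$ and $s_k=c_k/\|g_k\|$, so that $x_{k+1}=x_k-s_k\nu_k$. By (16) and Lemma 5, $r\le\exp(O(L^2))$. By (11) and Lemma 4(a), there is a polynomial $Q\ge1$ such that

$$f_k/Q\le c_k\le Qf_k,\qquad \varepsilon/Q\le s_k\le Q\|x_k\|,\qquad \varepsilon<f_k\le r.\tag{21}$$

**Lemma 6.** *There is a polynomial $\Gamma$ with the following property. If $r\ge\Gamma^3$, then $f\le\varepsilon/4$ on a disc with center $y$ and radius $\rho$, where $\|y\|\le r$ and $r/\rho$ is polynomial.*

**Proof.** Let $D=O(L)$ bound the number of deep iterations. Put $\Gamma_0=2^D(1+Q)$, $\Gamma=6U\Gamma_0/\varepsilon$ and $t_0=r/\Gamma^3\ge1$.

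Call iteration $k$ *expanding* if $\|x_{k+1}\|\ge2\|x_k\|$. For such an iteration, (14) with $y=0$ forces $f_k<u_k\le U$. Hence $c_k\le2U$, and since $s_k\ge\|x_k\|$, we get $\|g_k\|\le2U/\|x_k\|$.

We claim that if $t\ge1$ and $\Gamma_0t<r$, then some expanding iteration has $t<\|x_k\|\le\Gamma_0t$. Take the last iterate of norm at most $t$ before the value $r$ is attained. By (21), its successor has norm at most $(1+Q)t$. Only deep iterations can increase the norm, so it stays at most $\Gamma_0t$ until an expanding iteration is performed. One must be performed before $r$ is attained, and the claim follows.

Apply the claim with $t=t_0,\ \Gamma t_0,\ \Gamma^2t_0$. We obtain three expanding iterates whose norms exceed $t_0$ and have successive ratios at least $6U/\varepsilon$. Let $x_i$ and $x_j$ be two of them, with $\|x_i\|<\|x_j\|$. Then $g_i^Tx_i>\varepsilon$, whereas $g_i^Tx_j\le g_i^Tx_i+f_j\le3U$. Therefore

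$$g_i^T\Big(\frac{x_i}{\|x_i\|}-\frac{x_j}{\|x_j\|}\Big)\ge\frac{\varepsilon}{2\|x_i\|}.$$

The three corresponding unit vectors are thus at mutual distances at least $\xi=\varepsilon/(4U)$. Two of them cannot both lie at distance less than $\xi/2$ from the negative of the third. So some pair $p,p'$ also has $\|p+p'\|\ge\xi/2$. The sine of the angle between them is $\|p-p'\|\,\|p+p'\|/2\ge\xi^2/4$.

By convexity, $f\le\xi U=\varepsilon/4$ on the triangle with vertices $0$, $\xi t_0p$ and $\xi t_0p'$. Its inscribed disc has radius at least $\xi^3t_0/16$. □

**Lemma 7.** *If a disc as in Lemma 6 exists, then every set $J$ of consecutive iterations before $N$, none of them deep, has polynomial size.*

**Proof.** Enlarge $Q$ so that $r/\rho\le Q$. For $k\in J$, we have $c_k\le\frac32f_k$, and hence $f_k-\varepsilon/4\ge c_k/2$. The subgradient inequality at the point $y+\rho\nu_k$ gives

$$\nu_k^T(x_k-y)\ge\rho+s_k/2.\tag{22}$$

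It follows that $\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\rho s_k$. Summing, and using $\|x_k-y\|\le2r$, we obtain

$$\sum_{i\in J}s_i\le2Qr,\qquad \sum_{j\le i<j'}s_i\le2Q\|x_{j'}-x_j\|\quad\text{for } j<j'\text{ in }J.\tag{23}$$

By (21) and (23), the values $f_k$ and all nonempty sums of step lengths in $J$ fall into $O(L^2)$ dyadic intervals $[2^h,2^{h+1})$.

Partition $J$ into consecutive *blocks*. A block beginning at $j$ ends at, and includes, the first $k>j$ with $\|\nu_k-\nu_j\|>\frac12$. The last block may be incomplete. We first bound the size of a block, and then the number of blocks.

*Size of a block.* Discard its last iteration. Any two of the remaining normals have inner product at least $\frac12$. Hence, for remaining indices $a<i$,

$$f_a-f_i\ge g_i^T(x_a-x_i)\ge\tfrac12\|g_i\|(s_a+\dots+s_{i-1}).$$

In particular, the values decrease. If $f_a$ and $f_i$ lie in the same dyadic interval, then $f_a-f_i\le f_i\le Qc_i$, and so $s_i\ge(s_a+\dots+s_{i-1})/(2Q)$. These partial sums therefore grow by a factor of at least $1+1/(2Q)$ per iteration. Each dyadic interval of values accounts for $O(QL^2)$ iterations, and the block has size $O(QL^4)$.

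*Number of blocks.* Let the *length* of a complete block $\{j,\dots,k\}$ be $s_j+\dots+s_k$. By (23), at most $2Q^2$ blocks have length greater than $\rho$. For any other complete block, $\|x_k-x_j\|\le\rho$, so (22) gives $(\nu_j+\nu_k)^T(x_j-y)\ge\rho$. Hence both $\nu_j+\nu_k$ and $\nu_j-\nu_k$ have norm at least $1/(2Q)$. These two vectors are orthogonal and span the plane, so

$$\|v\|\le4Q\max\{|\nu_j^Tv|,|\nu_k^Tv|\}\quad\text{for all }v\in\mathbb R^2.\tag{24}$$

Divide the unit circle into $O(Q)$ arcs of length at most $1/(8Q)$. Classify these blocks by the arcs containing $\nu_j$ and $\nu_k$, and by the dyadic intervals containing $f_j$, $f_k$ and the length. There are $O(Q^2L^6)$ classes.

Let $\{j,\dots,k\}$ and $\{j',\dots,k'\}$ be the first and last blocks of a class whose lengths lie in $[\Lambda,2\Lambda)$. For $(i,i')=(j,j')$ or $(k,k')$, convexity and (21) give

$$\nu_i^T(x_{i'}-x_i)\le\frac{f_{i'}-f_i}{\|g_i\|}\le\frac{f_i}{\|g_i\|}\le Qs_i\le2Q\Lambda .$$

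The same holds with $i$ and $i'$ interchanged. Put $v=x_{j'}-x_j$, and note that $x_{k'}-x_k$ differs from $v$ by at most $4\Lambda$ in norm. Thus $\nu_i^Tv\le6Q\Lambda$ and $\nu_{i'}^Tv\ge-6Q\Lambda$ for both pairs. Since $\|\nu_i-\nu_{i'}\|\le1/(8Q)$,

$$|\nu_i^Tv|\le6Q\Lambda+\frac{\|v\|}{8Q}\quad\text{for }i=j,k.$$

By (24), $\|v\|\le48Q^2\Lambda$. By (23), the path from $x_j$ to $x_{j'}$ has length at most $96Q^3\Lambda$. The class therefore contains at most $96Q^3+1$ blocks. Both the number of blocks and their sizes are polynomial, which proves the lemma. □

**Theorem 3.** *On normalized problems with $X=\mathbb R^2$, Algorithm VTVM with the pure strategy and no restarts has $N\le\varepsilon^{-C}$.*

**Proof.** Suppose that $r<\Gamma^3$. By (11) and (21), each deep iteration has $\lambda_iu_i\le UQr^2/\varepsilon$. Hence $S_k$ is polynomial by Lemma 4(c), and so is $N$ by (20).

Suppose that $r\ge\Gamma^3$. The $O(L)$ deep iterations split the other iterations before $N$ into $O(L)$ sets of consecutive indices. Each has polynomial size by Lemmas 6 and 7. □

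**Remark 4.** A function of one variable can be regarded as a function of two. Three is therefore the least dimension in which unconstrained VTVM, with pure directions and no restarts, fails to be polynomial. We have not determined the best exponent in Theorem 3. For deflected directions we have proved only the lower bound of Theorem 1(c), and we do not claim that it is tight.
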